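# EX-SFL: Sublinear Forward Passes and Aggregation for Split Federated Learning with Analytic Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid-order split federated learning (HO-SFL) trains a client model with $d$ parameters from forward passes and aggregates it through scalars. Its guarantee reaches the first-order rate only when the number of perturbations is proportional to $d$. We ask how far this cost can fall if clients must reproduce the *activations* of first-order training, but not its parameters. We assume a client model that is analytic in its parameters with dimension-free bounds, and a smooth server loss. The training horizon and the accuracy $\varepsilon$ are fixed as $d$ grows, and no low-rank condition is imposed.

We propose *Extrapolated Split Federated Learning* (EX-SFL) and prove corresponding lower bounds. For a fixed cut width $D$ and small $\varepsilon$, the optimal worst-case number of forward passes, and of communicated bits, is $d^{1-\Theta(1/\log(1/\varepsilon))}$. When the client's nonlinearity $\rho$ over the run is small, we find the exact exponent. For $k\ge2$ and $D\ll d$, accuracies between suitable constant multiples of $\rho^k$ and $\rho^{k-1}$ cost $\Theta(D^{1/k}d^{1-1/k})$ forward passes, and as many bits up to a logarithm. The communication lower bound covers all interactive protocols, even those whose clients backpropagate.

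## 1. Introduction

Split federated learning (SFL) places the first layers of a model on the clients and the remainder on a server (Thapa et al., 2022). Two client costs survive this split: the memory used by backpropagation (BP), and the traffic used to aggregate the client-side model.

HO-SFL (Chen et al., 2026) addresses both. The server returns the gradient of the loss with respect to the cut-layer activation, interpreted as a Lagrange multiplier. Each client combines it with $P$ perturbed forward passes and uploads $P$ scalars. After $T$ rounds, the squared gradient norm is $\mathcal O(\sqrt{d/(PT)})$. A single round is thus dimension-free, but the bound matches first-order training only when $P$ is of order $d$.

Linear dependence on $d$ is unavoidable in classical zeroth-order (ZO) and distributed optimization (Duchi et al., 2015; Tsitsiklis & Luo, 1987). Those lower bounds concern algorithms that output a parameter vector. An SFL client has a different job, which is to supply activations to the server. This suggests a question:

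*How many forward passes, and how much communication, do clients need to supply the activations that first-order training would have produced?*

For analytic clients and a fixed horizon, the answer is sublinear in $d$, but at small error it is not dimension-free. EX-SFL runs a few replicas of the HO-SFL client with very small learning rates, drives them with the same multipliers, and extrapolates their activations to the true learning rate. No replica needs to be near the first-order parameters.

Our contributions, for analytic clients and smooth servers (Assumptions 4.1 and 4.2), are as follows.

- **A sublinear method.** At any fixed horizon, EX-SFL of order $k$ follows first-order SFL round for round. Its error is a bias that decays geometrically in $k$, plus $\mathcal O(\sqrt{Dd^{k-1}/P^k})$ (Theorem 4.4).
- **Lower bounds.** Below an accuracy threshold that is geometric in $k$, and above order $\sqrt{D/d}$, every protocol needs $\Omega((Dd^{k-1}/\varepsilon^2)^{1/k})$ bits. Black-box clients need as many forward passes (Theorem 4.5). These bounds give the exponents in the abstract (Corollary 4.6).
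- **What the saving requires.** The communication cost returns to $\Omega(d)$ if clients must use one shared parameter vector, or if analyticity is weakened to bounded first and second derivatives (Proposition 4.7).

## 2. Related Work

### 2.1 Zeroth-Order and Hybrid-Order Federated Learning

MeZO (Malladi et al., 2023) fine-tunes at inference-level memory, and DeComFL (Li et al., 2025) aggregates through seeds and scalars. Their dimension-free rates assume low effective rank, as does that of HERON-SFL (Kou et al., 2026). HO-SFL and HOSL (Lnu et al., 2026) make no such assumption and retain the factor $d$.

Li et al. (2026) study ZO training in the lazy regime, where the perturbation budget is governed by the output dimension. Our case $k=1$ is the same phenomenon. Aggregation in function space also underlies distillation methods, which exchange outputs on public data (Abourayya et al., 2026). EX-SFL uses no public data.

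### 2.2 Expansions and Sublinear Estimation

We use the tree expansions of Butcher (1963) in a controlled setting (Fliess, 1981). They are close to the neural tangent hierarchy (Huang & Yau, 2020). Continuing a Taylor series through a conformal map is classical; see Barvinok (2016) for algorithmic uses.

Gosset & Smolin (2019) estimate a quadratic form from two independent sketches. Kong & Valiant (2018) estimate the best achievable regression error from $d^{1-1/k}$ samples without learning the regressor. Our independent groups of perturbations follow these ideas. We apply them to an entire nonlinear training run, in which the server reacts to the sketching noise.

### 2.3 Communication Lower Bounds

For $k=2$ and $D=1$, our hard problem is a gapped form of vector-in-subspace. Raz (1999) gave an $\mathcal O(\sqrt d)$ protocol, Klartag & Regev (2011) an $\Omega(d^{1/3})$ lower bound, and Wang (2026) the tight bound. We claim no novelty for that case.

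The exponent $1-1/k$ also occurs for one-way hypermatching (Verbin & Yu, 2011) and for $k$-fold Forrelation and its lifts (Bansal & Sinha, 2021). We need a two-way bound for polynomials bounded on a Euclidean ball, with the right dependence on $D$. Our proof adapts the protocol-cleaning idea of Girish et al. (2023).

## 3. Methodology

### 3.1 System Model

The client model is $f_c(x;\theta_c)\in\mathbb R^D$, with $\theta_c\in\mathbb R^d$. The server evaluates a loss $\ell(z,\theta_s;y)$. In round $t$, each of the $K$ clients $m\in\mathcal S_t$ holds a sample $(x_m^t,y_m^t)$. We condition on the participants and samples, which may be arbitrary but are independent of the protocol's randomness.

The reference is first-order SFL with aggregation at every step:

$$z_m^t=f_c(x_m^t;\theta_c^t),\qquad \lambda_m^t=\nabla_z\ell(z_m^t,\theta_s^t;y_m^t),$$

$$\theta_c^{t+1}=\theta_c^t-\frac\eta K\sum_{m\in\mathcal S_t}\nabla f_c(x_m^t;\theta_c^t)^\top\lambda_m^t,\qquad \theta_s^{t+1}=\theta_s^t-\frac\eta K\sum_{m\in\mathcal S_t}\nabla_{\theta_s}\ell(z_m^t,\theta_s^t;y_m^t).$$

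Dividing the parameters, activations, loss and $\eta$ by the horizon $\eta T$ leaves this run unchanged. **We therefore take $\eta T=1$.** The horizon reappears in the constants $\rho$ and $\beta$ of Section 4.1.

**Definition 3.1.** A protocol is *$\varepsilon$-accurate* if, after each round $t\le T$, the server holds $\hat\theta_s^t$ and each client can compute an activation $\hat z^t(x)$ such that, for every fixed input $x$,

$$\mathbb E\|\hat z^t(x)-f_c(x;\theta_c^t)\|+\mathbb E\|\hat\theta_s^t-\theta_s^t\|\le\varepsilon .$$

The input $x$ may be a new test point. Any test loss that is Lipschitz in $(z,\theta_s)$ is then within $\mathcal O(\varepsilon)$ of its first-order value in expectation.

Clients communicate only with the server, shared randomness is free, and local arithmetic is exact. When counting bits, we assume that $\|f_c(x;\theta_c^0)\|\le d$ and that a label fits in $\mathcal O(D\log d)$ bits.

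### 3.2 Theoretical Motivation: The Multipliers as Controls

The Lagrangian decoupling of Chen et al. (2026) gives the clients the objective

$$\mathcal L_t(\theta)=\frac1K\sum_{m\in\mathcal S_t}(\lambda_m^t)^\top f_c(x_m^t;\theta).$$

Regard the multipliers $\lambda=(\lambda_m^t)$ as an arbitrary input sequence, and scale the learning rate by $s$:

$$\theta^{t+1}(s)=\theta^t(s)-s\eta\nabla\mathcal L_t(\theta^t(s)),\qquad\theta^0(s)=\theta_c^0. \tag{1}$$

We want $g(1)$, where $g(s)=f_c(x;\theta^t(s))$. Let $a_j(\lambda)$ be the $j$-th Taylor coefficient of $g$ at $0$. It is a sum of contractions of derivatives of $f_c$ along trees with $j$ edges.

Replace each edge by an independent sketch built from $P$ perturbations. The resulting error is of order $\sqrt{D/P}\,(d/P)^{(j-1)/2}$. It has one fewer factor of $\sqrt d$ than there are edges, because the output is an activation and not a parameter vector. This is why $P\ll d$ can suffice.

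### 3.3 The Proposed EX-SFL Framework

Fix an order $k$. Each round uses $k$ independent groups of $P$ perturbations. Clients keep one replica $\theta_A$ for each $A\subseteq[k]$, updated only with the groups in $A$. Activations are read out as

$$\hat z(x)=\sum_{j=0}^k\frac{\omega_j}{j!\,h^j}\sum_{A\subseteq[j]}(-1)^{j-|A|}f_c(x;\theta_A). \tag{2}$$

The inner sum is a mixed difference. To leading order, it retains the terms that use each of the groups $1,\dots,j$ exactly once. The weights $\omega_j$ are given in Lemma A.1, and all equal $1$ when $\rho\le1/2$.

> **Algorithm 1: EX-SFL of order $k$**
>
> Set $\theta_A=\theta_c^0$ for all $A$, $\ h=d^{-k-2}$, $\ \nu=h^k/d$ and $\mu=\nu/(\rho d)$. Transmitted activations, multipliers and scalars are rounded toward zero to multiples of $\nu$.
>
> For $t=0,\dots,T-1$:
>
> 1. **Forward.** Each client $m\in\mathcal S_t$ sends $\hat z(x_m^t)$ and $y_m^t$.
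> 2. **Server update.** The server takes its first-order step at these activations and returns the multipliers $\hat\lambda_m^t$.
> 3. **Projection.** Shared randomness gives independent uniform vectors $u_{c,p}^t\in\{\pm1\}^d$, for $c\in[k]$ and $p\in[P]$. For each $A$, $c\in A$ and $p$, client $m$ sends
> $$v_{m,A,c,p}=\mu^{-1}(\hat\lambda_m^t)^\top\big(f_c(x_m^t;\theta_A+\mu u_{c,p}^t)-f_c(x_m^t;\theta_A)\big).$$
> 4. **Aggregation.** The server broadcasts the averages $\bar v_{A,c,p}$ over $m$. Clients set
> $$\theta_A\leftarrow\theta_A-\frac{h\eta}P\sum_{c\in A}\sum_{p=1}^P\bar v_{A,c,p}\,u_{c,p}^t .$$

A client that misses rounds replays the broadcast scalars, as in HO-SFL.

### 3.4 Discussions: Efficiency of EX-SFL

In one round, a client runs $2^k+k2^{k-1}P$ forward passes and uploads $k2^{k-1}P$ scalars of $\mathcal O(k^2\log d)$ bits each. It exchanges one activation and one multiplier, as in ordinary SFL. It stores $2^k$ copies of the trainable parameters and no hidden-layer activations.

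## 4. Convergence Analysis

Proofs not given here are in Appendix A.

### 4.1 Assumptions

Let $\mathcal B$ be the real unit ball around $\theta_c^0$.

**Assumption 4.1 (Analytic client).** For every input $x$, the map $f_c(x;\cdot)$ extends holomorphically to $\Omega=\{\theta\in\mathbb C^d:\operatorname{dist}(\theta,\mathcal B)<1/\rho\}$. Its Jacobian has operator norm at most $1$ on $\Omega$.

**Assumption 4.2 (Smooth server).** For every label, $\nabla\ell$ is $\beta$-Lipschitz in $(z,\theta_s)$, and $\|\nabla_z\ell\|\le1$.

In the original units, $\rho$ is the horizon divided by the radius of analyticity, and $\beta$ is the horizon times the smoothness constant. Neither has to be small. The server need not be analytic or convex, and client heterogeneity is unrestricted.

For example, take a tanh network of fixed depth with bounded input norm and bounded spectral norms. After rescaling its output, it satisfies Assumption 4.1 with $\rho$ independent of its widths. Indeed, a small complex change of the weights moves each preactivation vector little in Euclidean norm. Every coordinate therefore stays in a strip where $\tanh'$ is bounded.

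### 4.2 Properties of the Extrapolated Estimator

**Proposition 4.3 (Bias and sketching error).** Suppose Assumptions 4.1 and 4.2 hold, $D\le P\le d$, and $d\ge d_0(k,\rho)$. Fix $t$ and $x$.

1. **Bias (Lemma A.1).** For all multipliers of norm at most $1$,
$$\Big\|g(1)-\sum_{j\le k}\omega_ja_j(\lambda)\Big\|\le\Delta_k:=\begin{cases}2\rho^k,&\rho\le1/2,\\ C_\rho e^{-c_\rho k},&\rho>1/2,\end{cases}$$
where $C_\rho,c_\rho>0$ depend only on $\rho$.
2. **Sketching error (Lemmas A.2 and A.3).** For the multipliers $\hat\lambda$ of Algorithm 1,
$$\mathbb E\Big\|\hat z^t(x)-\sum_{j\le k}\omega_ja_j(\hat\lambda)\Big\|\le C_{k,\rho}\sqrt{Dd^{k-1}/P^k}.$$

### 4.3 Main Convergence Result

**Theorem 4.4 (Accuracy of EX-SFL).** Under the conditions of Proposition 4.3, for all $T$ and $K$, Algorithm 1 is $\varepsilon$-accurate with

$$\varepsilon=e^{2(\rho+\beta)}\left(\Delta_k+C_{k,\rho}\sqrt{\frac{Dd^{k-1}}{P^k}}\right).$$

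### 4.4 Lower Bounds

**Theorem 4.5 (Cost of any protocol).** There is an absolute constant $c_0>0$ with the following property. For every $k\ge2$ and $\rho>0$ there are $c,C>0$, depending only on $k$ and $\rho$, such that the following holds whenever

$$C\sqrt{D/d}\le\varepsilon\le\varepsilon_k:=c_0^k\Big(\frac\rho{1+\rho}\Big)^{k-1}.$$

Fix any $T$ and $\beta$. Consider a randomized protocol that is $\varepsilon$-accurate on all two-client instances satisfying Assumptions 4.1 and 4.2. In the worst case:

(a) Some client exchanges at least $c\,(Dd^{k-1}/\varepsilon^2)^{1/k}$ bits with the server. This holds with unlimited interaction and local computation, including BP.

(b) If clients access their maps $f_c(x;\cdot)$ only as black boxes, they make at least $c\,(Dd^{k-1}/\varepsilon^2)^{1/k}$ forward passes. This holds with unlimited communication.

Let $N^\star$ be the least worst-case number of black-box forward passes per client in an $\varepsilon$-accurate protocol. Let $B^\star$ be the least worst-case number of bits on a client's link.

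**Corollary 4.6 (Optimal dependence on the dimension).** Under Assumptions 4.1 and 4.2, fix $T,\rho,\beta,\varepsilon$ and let $d\to\infty$.

(i) Suppose $\rho\le1/2$, $k\ge2$ and $4e^{1+2\beta}\rho^k\le\varepsilon\le\varepsilon_k$. If $D/d$ is at most a small enough constant, then
$$N^\star=\Theta(D^{1/k}d^{1-1/k}),$$
and $B^\star$ has the same order up to a factor $\log d$. This range of $\varepsilon$ is nonempty when $\rho$ is small in terms of $k$ and $\beta$.

(ii) For any $\rho$, fixed $D$ and small enough $\varepsilon$, both $N^\star$ and $B^\star$ eventually lie between $d^{1-C/\log(1/\varepsilon)}$ and $d^{1-c/\log(1/\varepsilon)}$. Here $c,C>0$ depend only on $\rho$ and $\beta$.

*Proof.* In (i), the bias term of Theorem 4.4 is at most $\varepsilon/2$. Taking $P$ to be a large constant times $D^{1/k}d^{1-1/k}$ makes the other term at most $\varepsilon/2$. Theorem 4.5 gives the lower bounds.

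In (ii), apply Theorem 4.4 with $k$ a large multiple of $\log(1/\varepsilon)$, and Theorem 4.5 with $k$ a small multiple of it. For large $d$, constants and logarithms are absorbed by changing the exponents. ∎

**Proposition 4.7 (When the cost is linear).** For fixed $\rho>0$ and small enough fixed $\varepsilon$, an $\varepsilon$-accurate protocol needs $\Omega(d)$ bits in either of these cases.

(a) The activations must equal $f_c(x;\hat\theta)$ for one vector $\hat\theta$, determined by the transcript and the shared randomness.

(b) Assumption 4.1 is replaced by the requirement that $f_c(x;\cdot)$ be $C^\infty$, with Jacobian norm at most $1$ and Hessian norm at most $\rho$.

**Remark 4.8.** For $\rho\le1/2$, order $k=1$ reaches error $4e^{1+2\beta}\rho$ with $P=\mathcal O(D)$. Below error $\varepsilon_2$, which is also of order $\rho$, every protocol needs $\Omega(\sqrt d)$ bits. Dimension-free total communication therefore stops, up to a constant, at the error of linearizing the client.

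## 5. Discussions

**The value of client-side BP.** Theorem 4.5(a) allows BP, while Algorithm 1 does not use it. In the regime of Corollary 4.6(i), BP can save at most a logarithmic factor in worst-case communication.

**Limitations.** The results are asymptotic in $d$, and we report no experiments. The error bound grows exponentially with the horizon, and $c_\rho$ is very small for large $\rho$. The differences in (2) require high numerical precision. Between the accuracy ranges of Corollary 4.6(i), the exponent is only bracketed. The hard instances are polynomial maps, so particular architectures may be easier.

## 6. Conclusion

For analytic clients at a fixed horizon and accuracy, forward passes and scalar aggregation can reproduce first-order split training at a cost sublinear in the client dimension. The saving comes from agreeing on activations instead of parameters. For weakly nonlinear clients, reproducing the $k$-th order of training costs $D^{1/k}d^{1-1/k}$, in forward passes and, up to a logarithm, in bits.

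## Appendix A. Proofs

### A.1 Notation

We write $f=f_c$. The norm $\|\cdot\|$ is Euclidean, or Frobenius for tensors. The norm $\|\cdot\|_{\rm op}$ is the supremum of a multilinear form over unit vectors, and $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. Multiplier sequences always satisfy $\|\lambda_m^t\|\le1$, so $\|\nabla\mathcal L_t\|\le1$ on the convex set $\Omega$.

Cauchy's estimates applied to the Jacobian give

$$\|\nabla^2f\|_{\rm op}\le2\rho\ \text{ within distance }\tfrac1{2\rho}\text{ of }\mathcal B,\qquad \|\nabla^{r+1}f(x;\theta_c^0)\|_{\rm op}\le(r\rho)^r. \tag{3}$$

### A.2 Bias of the Extrapolation

**Lemma A.1.** There are real weights $\omega_0=1,\omega_1,\dots,\omega_k$, depending only on $k$ and $\rho$, for which Proposition 4.3(1) holds.

*Proof.* If $|s|<1/\rho$, the iterates (1) move by less than $1/\rho$ in total. Hence $g$ is holomorphic there and $\|g(s)-g(0)\|\le1/\rho$. This gives $\|a_j\|\le\rho^{j-1}$ for $j\ge1$. If $\rho\le1/2$, take $\omega_j=1$. The tail of the series is then at most $2\rho^k$.

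Now let $\rho>1/2$ and $r_0=e^{-2\rho}/(2\rho)$. For real $s'\in[0,1]$, the iterates stay in $\mathcal B$. If $|s-s'|<r_0$, then by (3) the distance $e_t=\|\theta^t(s)-\theta^t(s')\|$ satisfies

$$e_{t+1}\le(1+2\rho\eta)e_t+\eta r_0$$

as long as $e_t\le1/(2\rho)$. By induction, $e_t\le r_0e^{2\rho}=1/(2\rho)$ for all $t\le T$. So $g$ is holomorphic on the $r_0$-neighborhood $U$ of $[0,1]$, and $\|g-g(0)\|\le2$ there.

Let $\psi$ map the unit disc conformally onto $U$, with $\psi(0)=0$ and $\psi'(0)>0$. By symmetry, its coefficients are real and $\psi(r)=1$ for some $r\in(0,1)$. The degree-$k$ Taylor polynomial of $g\circ\psi$, evaluated at $r$, is within $2r^{k+1}/(1-r)$ of $g(1)$. That value equals $\sum_{j\le k}\omega_ja_j$, where $\omega_j$ is the degree-$k$ Taylor polynomial of $\psi^j$ evaluated at $r$. ∎

### A.3 Error of the Sketched Coefficients

Let $S_{t,c}=\frac1P\sum_pu_{c,p}^t(u_{c,p}^t)^\top$. For $\mathbf s\in\mathbb C^k$ near $0$, define

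$$\vartheta^{t+1}(\mathbf s)=\vartheta^t(\mathbf s)-\eta\sum_{c=1}^ks_cS_{t,c}\nabla\mathcal L_t(\vartheta^t(\mathbf s)),\qquad \vartheta^0=\theta_c^0.$$

Put $F(\mathbf s)=f(x;\vartheta^t(\mathbf s))$ and $\hat a_j(\lambda)=\frac1{j!}\partial_{s_1}\cdots\partial_{s_j}F(0)$. If every $S_{t,c}$ is replaced by $I$, then $F(\mathbf s)=g(\sum_c s_c)$ and $\hat a_j$ becomes $a_j$.

**Lemma A.2.** If $D\le P\le d$ and $1\le j\le k$, then

$$\mathbb E\sup_\lambda\|\hat a_j(\lambda)-a_j(\lambda)\|\le C_k\,\rho^{j-1}\sqrt{Dd^{j-1}/P^j}.$$

The supremum is needed because the server's multipliers depend on the sketches.

*Proof.* **Tree expansion.** For nonempty $A\subseteq[j]$, write $\partial_A=\prod_{c\in A}\partial_{s_c}$. At $\mathbf s=0$,

$$\partial_A\vartheta^t=-\eta\sum_{t'<t}\sum_{c\in A}S_{t',c}\,\partial_{A\setminus\{c\}}\big[\nabla\mathcal L_{t'}(\vartheta^{t'})\big].$$

For smooth $\Phi$, the chain rule gives $\partial_A\Phi(\vartheta)=\sum_\pi\nabla^{|\pi|}\Phi(\theta_c^0)[\partial_{A'}\vartheta:A'\in\pi]$, summed over partitions $\pi$ of $A$. Applying these two identities repeatedly yields

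$$j!\,\hat a_j=(-\eta/K)^j\sum_{\mathcal T}\ \sum_{(t_1,m_1),\dots,(t_j,m_j)}V. \tag{4}$$

Here $\mathcal T$ ranges over trees on $\{0,\dots,j\}$ rooted at $0$. The root has round $t$, vertex $c$ has round $t_c$ and client $m_c\in\mathcal S_{t_c}$, and rounds decrease strictly from parent to child. A vertex $c\ge1$ with children $c_1,\dots,c_r$ has value

$$W_c=S_{t_c,c}\,\nabla^{r+1}\big((\lambda_{m_c}^{t_c})^\top f(x_{m_c}^{t_c};\cdot)\big)(\theta_c^0)[\,\cdot\,,W_{c_1},\dots,W_{c_r}].$$

Finally, $V=\nabla^rf(x;\theta_c^0)[W_{c_1},\dots,W_{c_r}]$, taken over the children of the root.

There are at most $(KT)^j$ tuples for each tree, and $\eta T=1$. It therefore suffices to bound $\mathbb E\sup_\lambda\|V-V^I\|$ for one term, where $V^I$ has $I$ in place of every sketch. The $j$ sketches in a term are independent, since they belong to different groups. By (3), the product of the operator norms of its vertex tensors is at most $(k\rho)^{j-1}$.

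**One sketch.** Let $q=2D\le2P$. For fixed vectors $v,v'$,

$$\|\langle v',(S-I)v\rangle\|_{L^q}\le C\sqrt{D/P}\,\|v\|\|v'\|,\qquad\|Sv\|_{L^q}\le C\sqrt{d/P}\,\|v\|. \tag{5}$$

The first is Bernstein's inequality for an average of $P$ independent centered subexponential variables. For the second, write $S=UU^\top/P$ with $U$ a $d\times P$ sign matrix. The first bound gives $\|U^\top v\|_{L^{2q}}\le C\sqrt P\|v\|$. The $L^{2q}$ norm of $\|U\|_{\rm op}$ is at most $C(\sqrt d+\sqrt P+\sqrt q)$ (Vershynin, 2018, Theorem 4.4.5). Cauchy–Schwarz combines these two bounds.

**One tree.** Treat the multipliers at the $j$ vertices as separate variables $\lambda_1,\dots,\lambda_j$, which only increases the supremum. Fix them and a unit vector $\lambda_0\in\mathbb R^D$. Replacing the sketches by $I$ one at a time writes $\langle\lambda_0,V-V^I\rangle$ as a sum of $j$ terms $\langle v',(S-I)v\rangle$. The vectors $v,v'$ are obtained by contracting the two sides of one edge toward that edge.

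In these contractions, each other edge applies either $I$ or a symmetric sketch to a vector independent of that sketch. Different branches are independent. Induction using (5) therefore gives

$$\|\langle\lambda_0,V-V^I\rangle\|_{L^q}\le C_k\rho^{j-1}\sqrt{D/P}\,(d/P)^{(j-1)/2}.$$

This expression is multilinear in $\lambda_0,\dots,\lambda_j$. Its supremum is at most $2^{j+1}$ times its maximum over a product of $\frac12$-nets, which has at most $5^{(j+1)D}$ points. Since $q=2D$, the expected maximum is at most $5^{(j+1)/2}$ times the displayed bound. ∎

### A.4 Finite Differences and Rounding

**Lemma A.3.** For $d\ge d_0(k,\rho)$, every run of Algorithm 1 satisfies

$$\Big\|\hat z^t(x)-\sum_{j\le k}\omega_j\hat a_j(\hat\lambda)\Big\|\le C_{k,\rho}/d.$$

*Proof.* Each scalar has magnitude at most $\sqrt d$, so a replica moves by at most $hkd$ in total. For large $d$, all queried points thus lie within $1/(2\rho)$ of $\theta_c^0$.

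By (3), $\bar v_{A,c,p}$ differs from $\langle u_{c,p}^t,\nabla\mathcal L_t(\theta_A)\rangle$ by at most $\rho\mu d+2\nu=3\nu$. Hence $\theta_A$ follows the recursion for $\vartheta(h\mathbf 1_A)$, with an error of at most $3h\eta k\sqrt d\,\nu$ per step. Each exact step is $(1+2h\eta kd\rho)$-Lipschitz. It follows that $\|\theta_A^t-\vartheta^t(h\mathbf 1_A)\|\le C\nu$. Replacing $f(x;\theta_A)$ by $F(h\mathbf 1_A)$ therefore changes (2) by at most $C\nu/h^k=C/d$.

Since $\|S_{t,c}\|_{\rm op}\le d$, the function $F$ is holomorphic for $\max_c|s_c|<1/(k\rho d)$, and $\|F-F(0)\|\le1/\rho$ there. Its derivatives of order $j+1$ on $[0,h]^k$ are thus at most $Cd^{j+1}$.

The quotient $h^{-j}\sum_{A\subseteq[j]}(-1)^{j-|A|}F(h\mathbf 1_A)$ is the average of $\partial_{s_1}\cdots\partial_{s_j}F$ over $[0,h]^j\times\{0\}$. It differs from $j!\,\hat a_j$ by at most $Chd^{k+1}=C/d$. ∎

Since $P\le d$, the quantity $\sqrt{Dd^{j-1}/P^j}$ is nondecreasing in $j$ and at least $d^{-1/2}$. Lemmas A.2 and A.3 therefore prove Proposition 4.3(2).

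### A.5 Proof of Theorem 4.4

Let $\bar\theta^t$ be the iterate (1) with $s=1$ and multipliers $\hat\lambda$. Both $\bar\theta^t$ and $\theta_c^t$ lie in $\mathcal B$. Proposition 4.3 gives

$$\mathbb E\|\hat z^t(x)-f(x;\bar\theta^t)\|\le\zeta:=\Delta_k+C_{k,\rho}\sqrt{Dd^{k-1}/P^k}.$$

Rounding changes an activation or multiplier by at most $1/d$. We absorb the rounding of activations into $\zeta$.

Put $E_t=\mathbb E\|\bar\theta^t-\theta_c^t\|+\mathbb E\|\hat\theta_s^t-\theta_s^t\|$. The error in Definition 3.1 is at most $E_t+\zeta$. By Assumption 4.2, the server gradients and the unrounded multipliers of the two runs each differ by at most $\beta(E_t+\zeta)$ in expectation. By (3), the client Jacobians differ by at most $2\rho\|\bar\theta^t-\theta_c^t\|$. Hence

$$E_{t+1}\le E_t+2\eta\rho E_t+2\eta\beta(E_t+\zeta)+\eta/d.$$

With $E_0=0$ and $\eta T=1$, this gives $E_t+\zeta\le e^{2(\rho+\beta)}(\zeta+1/d)$. Enlarging $C_{k,\rho}$ completes the proof. ∎

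### A.6 Correlation Created by an Interactive Protocol

**Lemma A.4.** Alice and Bob have independent inputs, which determine centered random vectors $X$ and $Z$ of the same dimension. Suppose that, for all unit $v$ and all $q\ge2$,

$$\|\langle v,X\rangle\|_{L^q}\le q^{k/2},\qquad\|\langle v,Z\rangle\|_{L^q}\le q^{1/2}.$$

If $\chi\in\{0,1\}$ is determined by the transcript of a deterministic protocol of at most $b\ge1$ bits, then $|\mathbb E[\chi\langle X,Z\rangle]|\le C_kb^{k/2}$.

Cauchy–Schwarz on each transcript would give only $b^{(k+1)/2}$. Following Girish et al. (2023), we gain the missing factor by adding messages that keep conditional covariances small.

*Proof.* **Probes.** To *probe* a real variable $W$ that she knows, a player sends the integer nearest to $(W-\bar W)/\sigma$. Here $\bar W$ and $\sigma^2$ are the mean and variance of $W$ given the transcript. She sends $0$ if $\sigma=0$.

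A probe confines $W$ to an interval of length $\sigma$, so all its later conditional variances are at most $\sigma^2/4$. In particular, the probe moves the conditional mean by at least $3\sigma^2/4$ in mean square. The conditional law $p$ of the message has second moment at most $9/4$, so

$$\sum_{i\in\mathbb Z}\sqrt{p(i)}\le\Big(\sum_ip(i)(1+i^2)\sum_i\frac1{1+i^2}\Big)^{1/2}\le4. \tag{6}$$

**The extended protocol.** Pad the protocol so that the players alternate for $b$ turns each, Alice first. Let $\mathcal F_j$ be generated by the first $j$ messages of the following extension, where $\kappa\ge2$ is a constant chosen below.

- Alice sends her original bit. Then, while $\|\operatorname{Cov}(X\mid\mathcal F_j)\|_{\rm op}>\kappa j^{k-1}$, she probes $X$ along a top eigenvector.
- Bob probes $\langle\mathbb E[X\mid\mathcal F_j],Z\rangle$ and sends his original bit. Then, while $\|\operatorname{Cov}(Z\mid\mathcal F_j)\|_{\rm op}>\kappa$, he probes $Z$ along a top eigenvector.

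Call the eigenvector probes *cleaning* messages. There are $3b$ other messages. Let $J$ be the total length, and keep $\mathcal F_j$ constant after $J$. Each message depends only on the speaker's input and the past. The inputs therefore remain independent given $\mathcal F_j$, and a message does not change the conditional law of the listener's input.

Write $\bar X_j,\bar Z_j$ for the conditional means, and $d\bar X_j,d\bar Z_j$ for their increments.

**Size of the means.** Let $\pi_j$ be the probability of the realized atom of $\mathcal F_j$. By (6), $\mathbb E\pi_j^{-1/2}\le4^j$. Hölder's inequality with $q=4j$ gives $\|\bar X_j\|^2\le(4j)^k\pi_j^{-1/(2j)}$. A second application shows that, for any event $E$,

$$\mathbb E[\mathbf 1_E\|\bar X_j\|^2]\le4(4j)^k\Pr(E)^{1-1/j}. \tag{7}$$

The same holds for $\bar Z_j$ with $k$ replaced by $1$.

**Length of the extension.** Let $j_i=6b\,2^i$, $\ p_i=\Pr(J>j_i)$ and $\tilde p_i=p_i^{1-1/j_{i+1}}$. Orthogonality of martingale increments and (7) give

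$$\sum_{j_i<j\le j_{i+1}}\mathbb E\|d\bar X_j\|^2\le4(8j_i)^k\tilde p_i,\qquad\sum_{j_i<j\le j_{i+1}}\mathbb E\|d\bar Z_j\|^2\le32j_i\tilde p_i. \tag{8}$$

In this block, a cleaning message has conditional mean-square increment at least $\frac34\kappa j_i^{k-1}$ for Alice and $\frac34\kappa$ for Bob. So the expected number of cleaning messages in the block is at most $11\cdot8^kj_i\tilde p_i/\kappa$.

If $J>j_{i+1}$, the block contains at least $j_i/2$ cleaning messages. Choosing $\kappa$ large in terms of $k$ therefore gives $p_{i+1}\le16^{-(k+1)}\tilde p_i$. Since $i\le j_{i+1}$, induction yields $p_i\le4^{-(k+1)i}$, and hence $\tilde p_i\le2^{-(k+1)i}$.

Thus $J$ is almost surely finite. Summing (8), and using (7) for $j\le j_0$, we obtain

$$\sum_j\mathbb E\|d\bar X_j\|^2\le C_kb^k,\qquad\sum_jj^{k-1}\mathbb E\|d\bar Z_j\|^2\le C_kb^k. \tag{9}$$

**The correlation.** Let $J_r$ and $J_r'$ be the ends of Alice's and Bob's $r$-th turns. Put $X_r=\bar X_{J_r}$ and $Z_r=\bar Z_{J_r'}$, with $X_0=Z_0=0$. The sequence $\langle X,Z_r\rangle$ is a martingale with respect to Alice's input and the transcript.

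Given $\mathcal F_{J_r'}$, the vector $X$ has mean $X_r$ and covariance at most $\kappa J_r^{k-1}I$. Therefore

$$\mathbb E\langle X,Z_b\rangle^2\le\sum_r\mathbb E\langle X_r,Z_r-Z_{r-1}\rangle^2+\kappa\sum_r\mathbb E\big[J_r^{k-1}\|Z_r-Z_{r-1}\|^2\big].$$

Since $Z_r-Z_{r-1}=\sum_{J_r<j\le J_r'}d\bar Z_j$, the second sum is at most $C_kb^k$ by (9).

The first sum is at most $\sum_r\mathbb E\sigma_r^2$, where $\sigma_r^2=\operatorname{Var}(\langle X_r,Z\rangle\mid\mathcal F_{J_r})$ and $\sigma_0=0$. By time $J_r$, Bob has probed $\langle X_{r-1},Z\rangle$ (if $r>1$), and his covariance is at most $\kappa I$. Hence

$$\sigma_r\le\tfrac12\sigma_{r-1}+\sqrt\kappa\,\|X_r-X_{r-1}\|.$$

It follows that $\sum_r\mathbb E\sigma_r^2\le4\kappa\sum_r\mathbb E\|X_r-X_{r-1}\|^2\le C_kb^k$.

Finally, $\mathbb E[\chi\langle X,Z\rangle]=\mathbb E[\chi\langle X,Z_b\rangle]$, and Cauchy–Schwarz finishes the proof. ∎

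### A.7 Moments under a Tilted Measure

Let $w=(w_1,\dots,w_k)$ range over $k$ spheres of radius $\sqrt n$ in $\mathbb R^n$. Put $\phi(w)=w_1\otimes\cdots\otimes w_k$.

**Lemma A.5.** Let $k\ge2$ and $n\ge8$. Let $w$ have density proportional to $e^{\langle H,\phi(w)\rangle}$, where $kn^{(k-2)/2}\|H\|_{\rm op}\le1/4$. Then, for all tensors $U$ and all $q\ge2$,

$$\|\langle U,\phi-\mathbb E\phi\rangle\|_{L^q}\le(2kq)^{k/2}\|U\|,\qquad\|\mathbb E\phi\|\le(4k)^{k/2}\sqrt n.$$

*Proof.* Along a geodesic with velocity $(v_1,\dots,v_k)$, the second derivative of $\langle H,\phi\rangle$ has magnitude at most $n^{(k-2)/2}\|H\|_{\rm op}(\sum_i\|v_i\|)^2\le\|v\|^2/4$. The Ricci curvature is $(n-2)/n\ge3/4$. The weighted Ricci curvature is thus at least $1/2$. The criterion of Bakry & Émery (1985) gives

$$\operatorname{Var}(\varphi)\le2\,\mathbb E\|\nabla\varphi\|^2,\qquad\operatorname{Ent}(\varphi^2)\le4\,\mathbb E\|\nabla\varphi\|^2.$$

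As in Aida & Stroock (1994), for $\varphi\ge0$ and $q\ge2$,

$$\frac d{dq}\|\varphi\|_{L^q}^2=\frac2{q^2}\|\varphi\|_{L^q}^{2-q}\operatorname{Ent}(\varphi^q)\le2\|\nabla\varphi\|_{L^q}^2.$$

Apply this to $\varphi=\|\Phi-\mathbb E\Phi\|$ for a vector-valued $\Phi$, using the variance bound at $q=2$. We get

$$\|\Phi-\mathbb E\Phi\|_{L^q}^2\le2q\|\nabla\Phi\|_{L^q}^2. \tag{10}$$

For $A\subseteq[k]$, let $U_A$ be the contraction of $U$ with the vectors $w_i$, $i\in A$. Then $\|\nabla U_A\|^2\le\sum_{i\in A}\|U_{A\setminus\{i\}}\|^2$. If $A$ is nonempty and proper, negating one vector inside $A$ and one outside preserves the measure, so $\mathbb EU_A=0$.

Induction with (10) gives $\|U_A\|_{L^q}^2\le(2kq)^{|A|}\|U\|^2$ for proper $A$. One more step proves the first claim.

In particular, $\phi'=w_2\otimes\cdots\otimes w_k$ has second moment at most $(4k)^{k-1}$ in every unit direction. So $\|\mathbb E[w_{1,l}\phi']\|^2\le(4k)^{k-1}\mathbb Ew_{1,l}^2$ for each coordinate $l$. Summing over $l$ proves the second claim. ∎

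### A.8 Proof of Theorem 4.5

**The instance.** Let $n=\lfloor d/k\rfloor$. Split $\theta$ into $k$ blocks of length $n$, ignoring leftover coordinates, and set $\theta_c^0=0$. Taking $C$ large in the theorem ensures that $D\le n$ and that $n$ is large in terms of $k$ and $\rho$. For a small absolute constant $c_1$, put

$$R=1+1/\rho,\qquad\gamma=c_1^kR^{1-k},\qquad\delta=100\varepsilon/\gamma,\qquad\alpha=\delta n^{(1-k)/2}.$$

Draw independently a uniform $w$, a uniform $y\in\{\pm D^{-1/2}\}^D$, and a standard Gaussian tensor $Z\in\mathbb R^D\otimes(\mathbb R^n)^{\otimes k}$. Set

$$G=\alpha\,y\otimes\phi(w)+Z.$$

A union bound over $\frac1{2(k+1)}$-nets gives $\|Z\|_{\rm op}\le C_0k\sqrt n$ except with probability $e^{-n}$, for an absolute $C_0\ge1$. We choose $c_0$ small enough, given $c_1$, that $\varepsilon\le\varepsilon_k$ implies $\delta\le1/(100C_0k^2)$. On the event above, $\|G\|_{\rm op}\le2C_0k\sqrt n$.

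Client 1 holds $w$ and client 2 holds $G$. In every round their maps are

$$f^{(1)}(\theta)=\frac{\langle w,\theta\rangle}{\sqrt{kn}}\,e_1,\qquad f^{(2)}(\theta)=\frac{\gamma(2\sqrt k)^k}{\sqrt n}\,G[\theta_1,\dots,\theta_k].$$

The server has no parameters. Its loss is $-z_1$ for the label of client 1 and $0$ for the label of client 2.

The set $\Omega$ lies in the complex ball of radius $R$. Allowing complex vectors increases $\|G\|_{\rm op}$ by a factor of at most $2^{k+1}$. By the AM–GM inequality, the Jacobian of $f^{(2)}$ on $\Omega$ has norm at most

$$\gamma(2\sqrt k)^k\cdot2^{k+2}C_0k\cdot\sqrt k\Big(\frac{R^2}{k-1}\Big)^{(k-1)/2}\le c_1^k\,4^{k+1}\sqrt e\,C_0k^2\le1.$$

Both assumptions thus hold except with probability $e^{-n}$. If its input is invalid, let client 2 replace it by $0$.

**Accuracy reveals a sign.** First-order SFL ends at $\theta_c^T=w/(2\sqrt{kn})$. The activation of client 2 is then

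$$z^\star=\gamma n^{-(k+1)/2}G[w_1,\dots,w_k]=\gamma(\delta y+\xi),\qquad\xi\sim\mathcal N(0,I_D/n).$$

On a valid instance, Markov's inequality gives $\|\hat z-z^\star\|\le\gamma\delta/10$ with probability at least $0.9$. For large $C$, the probability that the instance is invalid or that $\|\xi\|>\delta/10$ is at most $0.05$.

Outside these events, $\|\hat z/(\gamma\delta)-y\|\le1/5$, so at most $D/25$ coordinates of $\hat z$ have the wrong sign. Hence, for some $i$,

$$\Pr(\operatorname{sign}\hat z_i=\operatorname{sign}y_i)\ge0.8. \tag{11}$$

**Part (a).** Alice simulates client 1 and the server. Bob simulates client 2, and at the end announces $\chi=\mathbf 1\{\hat z_i>0\}$. Let $b$ bound the length of their transcript. Fix the protocol's randomness and the other coordinates of $y$ so that (11) still holds.

Let $p(s)=\mathbb E\chi$ when $y_i=s$, for $|s|\le D^{-1/2}$. By (11),

$$0.3\le D^{-1/2}\sup_s|p'(s)|. \tag{12}$$

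Split the noise as $Z=(Z'+Z'')/\sqrt2$, with $Z',Z''$ independent standard Gaussian tensors. Put $Y=\alpha\,y\otimes\phi(w)+Z''/\sqrt2$, so that $G=Y+Z'/\sqrt2$. Changing $s$ is equivalent to shifting the $i$-th slice $Z_i'$ along $\sqrt2\,\alpha\phi(w)$. Differentiating the Gaussian density gives

$$p'(s)=\sqrt2\,\alpha\,\mathbb E[\chi\langle\phi(w),Z_i'\rangle].$$

Now condition on $Y$. The players' remaining inputs, $w$ and $Z'$, are independent. Since $\|\phi(w)\|$ is constant, $w$ has density proportional to $e^{\langle H,\phi(w)\rangle}$, where $H=2\alpha\sum_ly_lY_l$.

Except with probability $e^{-n}$, we have $\|Y\|_{\rm op}\le2C_0k\sqrt n$. In that case

$$kn^{(k-2)/2}\|H\|_{\rm op}\le4C_0k^2\delta\le1/4.$$

By Lemma A.5, we may apply Lemma A.4 to $(2k)^{-k/2}(\phi-\mathbb E[\phi\mid Y])$ and $Z_i'$. The mean $\mathbb E[\phi\mid Y]$ contributes at most its norm. For the exceptional $Y$, we use the trivial bound $n^{k/2}$. Altogether,

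$$|p'(s)|\le\sqrt2\,\alpha\big(C_kb^{k/2}+(4k)^{k/2}\sqrt n+e^{-n}n^{k/2}\big).$$

The last two terms contribute $8\sqrt2\,\delta+o(1)$ if $k=2$, and $o(1)$ if $k\ge3$. For large $n$ this is at most $0.15$. So (12) forces $\alpha b^{k/2}\ge c_k\sqrt D$, that is,

$$b\ge c_k'\,(Dn^{k-1}/\delta^2)^{1/k}.$$

Substituting $\delta=100\varepsilon/\gamma$ and removing Bob's extra bit proves (a).

**Part (b).** Suppose the clients make at most $Q$ queries. We may assume $Q<n$, since otherwise the bound holds. Let $V_l$ be the span of the $l$-th blocks of the queries so far. All answers are determined by the projections of each $w_l$ onto $V_l$ and by the restriction of $G$ to $V_1\otimes\cdots\otimes V_k$. Reveal these, and let every query add one orthonormal basis vector to each $V_l$.

Given $y$ and the observations, the law of $(w,G)$ is invariant under orthogonal maps of the blocks that fix each $V_l$ pointwise. The law of the next revealed coordinates therefore does not depend on which basis vectors are chosen.

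The observations thus have the same law as $w'$ and $\alpha\,y\otimes\phi(w')$ plus standard Gaussian noise, where $w'$ keeps the first $Q$ coordinates of each block. Given $w'$, deciding the sign of $y_i$ means distinguishing two Gaussians with means $\pm\alpha D^{-1/2}\phi(w')$. The success probability is at most

$$\tfrac12+\alpha D^{-1/2}\,\mathbb E\|\phi(w')\|\le\tfrac12+\alpha D^{-1/2}Q^{k/2}.$$

Comparing with (11) proves (b). ∎

### A.9 Proof of Proposition 4.7

Use the server of Section A.8. Give client 1 the map $\langle a,\theta\rangle e_1$ for a unit vector $a$, so that $\theta_c^T=a/2$.

(a) Let $a$ be uniform, and give client 2 the map $\theta^\top\theta\,e_1/(2R)$, which satisfies Assumption 4.1. Accuracy $1/4$ on the two inputs implies $\mathbb E\langle a,\hat\theta\rangle\ge1/4$ and $\mathbb E\|\hat\theta\|^2\le R$.

Given the shared randomness, a $b$-bit transcript allows at most $2^b$ directions for $\hat\theta$. The expected maximum of $\langle a,v\rangle^2$ over $2^b$ unit vectors $v$ is at most $C(b+1)/d$. Cauchy–Schwarz gives $1/16\le CR(b+1)/d$.

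(b) Choose unit vectors $v_i$, indexed by $i\in\{0,1\}^r$ with $r=\Omega(d)$, at mutual distance at least $1$. Let $\psi$ be a smooth radial bump supported in the ball of radius $1/4$, with gradient norm at most $1$, Hessian norm at most $\rho$, and $\psi(0)=c\min(1,\rho)$.

Client 1 holds $a=v_i$. Client 2 holds $i'\in\{0,1\}^r$, and its map is

$$\sum_l(-1)^{\langle l,i'\rangle}\psi(\theta-v_l/2)\,e_1.$$

The bumps do not overlap, so its final activation is $(-1)^{\langle i,i'\rangle}\psi(0)e_1$. Accuracy $\psi(0)/4$ computes the inner product modulo $2$ with probability at least $3/4$. This requires $\Omega(r)$ bits (Chor & Goldreich, 1988). ∎
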